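\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}[definition]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nF}{\nabla F}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Optimal Trade-offs in Parameter-Agnostic Optimization\\ under Relaxed Smoothness and Affine Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
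\maketitle

\begin{abstract}
Untuned normalized SGD with momentum converges on $(L_0,L_1)$-smooth functions, but its guarantee is exponential in $L_1$, and the accompanying lower bound covers only one family of update rules. We determine what \emph{arbitrary} stochastic gradient methods can guarantee without knowing the problem parameters, when the noise variance is at most $\sigma_0^2+\sigma_1^2\norm{\nF}^2$ and the returned point must have expected gradient norm at most $\eps$. We work in the range $\Delta,L_0\ge1\ge\eps$, where $\Delta$ is the initial gap. The answer is one inequality between pairs of problem classes. If a method with $T$ queries reaches accuracy $\eps$ on a class with gap $\Delta$, and accuracy $1$ on a class with constants $L_1',\sigma_1'$, then
\[
T\ \ge\ (1-o(1))\,\frac{\Delta}{\eps}\cdot\frac{L_1'}{\log(1+1/\sigma_1'^{\,2})}\qquad(\eps\to0).
\]
Conversely, a target complexity is attainable if it satisfies this inequality with any leading constant above one and exceeds the tuned complexity $N$ by a suitable polylogarithmic factor. It follows that the best parameter-agnostic guarantee in terms of $N$ alone is $\Theta(N^2)$. For every fixed $\sigma_1>0$, a method whose complexity is linear in $\Delta$ up to logarithms needs $\exp(L_1^{\Omega(1)})$ queries. There is a continuum of optimal trade-offs and no best algorithm. These effects disappear if $L_1=0$, if $\sigma_1=0$, or if a constant success probability is enough.
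\end{abstract}

\section{Introduction}

We study how to find an approximate stationary point of
\[
\min_{x\in\R^d}F(x)
\]
from stochastic gradients, when $F$ is possibly non-convex and the algorithm is not told the constants that describe the problem.

Two relaxations of the classical assumptions are now common. Under $(L_0,L_1)$-smoothness \citep{Zhang20}, the Hessian norm may be as large as $L_0+L_1\norm{\nF(x)}$. Under affine variance \citep{Bottou18}, the variance of a stochastic gradient may be as large as $\sigma_0^2+\sigma_1^2\norm{\nF(x)}^2$. The two are often assumed together \citep{Jin21,Faw23,Wang23,Liu25}. If these constants and the initial gap $\Delta$ are known, normalized SGD returns a point with $\E\norm{\nF(\hat x)}\le\eps$ after $\Oc(N)$ queries, where
\begin{equation}\label{eq:N}
N=\Big(\frac{\Delta L_0}{\eps^2}+\frac{\Delta L_1}{\eps}\Big)\Big(1+\sigma_1^2+\frac{\sigma_0^2}{\eps^2}\Big).
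\end{equation}
This is optimal for small $\eps$ (Remark~\ref{rem:tuned}).

\citet{Hubler24} began the study of this problem when no constant is known. For $\sigma_1=0$, they showed that normalized SGD with momentum keeps a nearly optimal rate, at the cost of a factor exponential in $L_1$. They proved that such a factor is needed within a family of normalized momentum methods. They asked whether other algorithms avoid it, and whether there are lower bounds for all parameter-agnostic first-order methods.

Later work suggests that not knowing the constants is cheap. On smooth non-convex problems, a search over stepsizes matches tuned SGD up to logarithms, with high probability \citep{Attia24,Khaled24}. Under $(L_0,L_1)$-smoothness with $\sigma_1=0$, a stepsize chosen from the horizon alone works once the horizon is of order $L_1^4$ \citep{Liu25}. This leads to our first question.
\begin{quote}
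\emph{Does relaxed smoothness impose a substantial cost on every parameter-agnostic algorithm?}
\end{quote}

\citet{Hubler24} also proposed to compare parameter-agnostic algorithms by their whole complexity function. With a hypothetical example, they pointed out that two algorithms could then be incomparable, one being better in $\Delta$ and the other in the smoothness constant. The example does not say whether such a conflict is ever forced.
\begin{quote}
\emph{Which complexity functions can be attained, and is one of them the best?}
\end{quote}

\subsection{Our Contributions}

We answer both questions for the expected gradient norm of the returned point, under affine variance, in the range $\Delta,L_0\ge1\ge\eps$. The answers involve two quantities:
\begin{equation}\label{eq:DV}
D=\frac{\Delta}{\eps},\qquad V=\frac{L_1}{\log(1+\sigma_1^{-2})}.
\end{equation}
The first is the distance an algorithm may have to travel. The second is the number of samples it needs, per unit of distance, to verify that the gradient has not exploded. For large $\sigma_1$ we have $V\approx\sigma_1^2L_1$.

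\begin{enumerate}[label=\alph*)]
\item \textbf{A lower bound for all algorithms.} Suppose that a randomized algorithm has complexity $h$ on one problem class and $h'$ on another. Then, as the accuracy required on the first class tends to zero,
\begin{equation}\label{eq:cross}
\max\{h,h'\}\ge(1-o(1))\,D\,V'.
\end{equation}
The algorithm pays for the distance of one class times the verification cost of the other. This holds even if $\eps$, $L_0$ and both noise constants are known (Theorem~\ref{thm:lower}).

\item \textbf{A converse with the same leading constant.} Above the tuned complexity times a polylogarithmic factor, \eqref{eq:cross} is the only obstruction. Every such target complexity that satisfies it with a leading constant $1+\delta$ is attained (Theorem~\ref{thm:frontier}). The polylogarithmic factor does not depend on $\Delta$.

\item \textbf{The price of being agnostic.} The best guarantee in terms of $N$ alone is $\Theta(N^2)$. No algorithm is best, and the dependence on $D$ determines the best possible dependence on $V$ (Corollaries~\ref{cor:square}--\ref{cor:pareto}). With a small $\eps$ and all parameters other than $\Delta,L_1$ held fixed, the trade-off is as follows.
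\begin{center}
\begin{tabular}{ll}
\hline
Growth in $D$ & Best possible growth in $V$\\
\hline
$\Oc(D)$ & no finite bound once $V$ is large\\
$\Oc(D\log^kD)$, $k>0$ & $\exp(\Theta(V^{1/k}))$\\
$\Oc(D^p)$, $p>1$ & $\Theta(V^{p/(p-1)})$\\
\hline
\end{tabular}
\end{center}
Thus, for any fixed $\sigma_1>0$, a term $\exp(L_1^{\Omega(1)})$ can be avoided only by giving up nearly optimal dependence on $\Delta$.
\end{enumerate}

Both relaxations are needed for these effects: one algorithm is within a polylogarithmic factor of $N$ whenever $L_1=0$ or $\sigma_1=0$ (Corollary~\ref{cor:free}). The criterion matters too. The lower bound comes from exponentially rare runs that return exponentially large gradients, and there is no trade-off at a fixed confidence level (Theorem~\ref{thm:upper}~i)).

\subsection{Related Work}

\paragraph{Parameter-Agnostic Algorithms.}
Generating candidates and selecting one with fresh samples is the two-phase scheme of \citet{Ghadimi13}. \citet{Attia24} and \citet{Khaled24} combine it with a search over stepsizes for $L$-smooth functions, and \citet{Zhao26} remove the need for a search range. \citet{Khaled24} also show that the in-expectation rate of tuned SGD cannot be matched for all parameter values. The extra term in their upper bound is dominated in our parameter range. The first two phases of our algorithm follow this approach, with a budget split in the manner of \citet{Levin73} and the median of means of \citet{Nemirovski83}. What we add is a limit on the distance travelled, together with a final test whose error exponent matches the lower bound.

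\paragraph{$(L_0,L_1)$-Smoothness.}
Under affine variance, \citet{Jin21} and \citet{Liu25} analyze tuned normalized methods. \citet{Faw23} and \citet{Wang23} analyze AdaGrad-Norm with a stepsize restricted in terms of $L_1$. \citet{Liang26} determine the tuned complexity for $\sigma_1=0$. Their lower bound holds for all randomized algorithms but concerns one class at a time, so it does not measure the cost of unknown parameters. The lower bounds of \citet{Hubler24} and \citet{Crawshaw25} concern specific update rules.

\paragraph{Lower Bound Theory.}
Showing that good performance on one instance forces bad performance on another is classical in adaptive estimation \citep{Brown96}. \citet{Cutkosky17} obtain a frontier of lower bounds in online convex optimization with unknown gradient scale and comparator norm. For the function gap in stochastic convex optimization, \citet{Carmon24}, \citet{Attia24} and \citet{Khaled24} show a polynomial price when both the distance to a minimizer and the scale of the stochastic gradients are unknown. Like them, we use an oracle that imitates another problem. In our setting the noise constants may be known, and the price is caused by $L_1$. A long gentle slope and an exponentially growing gradient both occur in the hard function of \citet{Hubler24}; we place them in two different problems. \citet{Fazla26} use forced travel over a distance of order $\Delta/\eps$ to prove tuned lower bounds under distance-dependent noise.

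\section{Preliminaries}

\paragraph{Notation.}
Norms are Euclidean, $\log$ is the natural logarithm, and $u_+=\max\{u,0\}$. We set $v/\norm v=0$ for $v=0$, and $(e^{L_1t}-1)/L_1=t$ for $L_1=0$.

\paragraph{Problem Setup.}
A \emph{problem} consists of a dimension $d$, a differentiable function $F\colon\R^d\to\R$, a starting point $x_1$ and an oracle. A query at $x$ returns a vector $g(x,\xi)$, computed from a fresh independent sample $\xi$. Function values are not available.

\begin{assum}[Initial Gap]\label{as:gap}
$F(x_1)-\inf F\le\Delta$.
\end{assum}

\begin{assum}[Affine Variance]\label{as:noise}
For all $x$, we have $\E g(x,\xi)=\nF(x)$ and
\[
\E\norm{g(x,\xi)-\nF(x)}^2\le\sigma_0^2+\sigma_1^2\norm{\nF(x)}^2.
\]
\end{assum}

\begin{assum}[$(L_0,L_1)$-Smoothness]\label{as:smooth}
For all $x,y$,
\[
\norm{\nF(y)-\nF(x)}\le\big(L_0+L_1\norm{\nF(x)}\big)\frac{e^{L_1\norm{y-x}}-1}{L_1}.
\]
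\end{assum}

By Gr\"onwall's inequality, Assumption~\ref{as:smooth} says that the local Lipschitz constant of $\nF$ at each $x$ is at most $L_0+L_1\norm{\nF(x)}$. It is therefore equivalent to the definition of \citet{Hubler24} and, for $C^2$ functions, to the Hessian bound; see also \citet{Vankov25}.

For $\theta=(\Delta,L_0,L_1,\sigma_0,\sigma_1)\in[1,\infty)^2\times[0,\infty)^3$, let $\Fc_\theta$ be the class of problems, of any dimension, that satisfy Assumptions~\ref{as:gap}--\ref{as:smooth}. The classes grow with each entry of $\theta$. A \emph{task} is a pair $z=(\eps,\theta)$ with $\eps\in(0,1]$. This range contains the regime of small $\eps$ and large $\theta$ in which \citet{Hubler24} compare algorithms. With each task we associate
\[
\ell=L_1+\frac{L_0}{\eps},\qquad s=1+\sigma_1^2+\frac{\sigma_0^2}{\eps^2},\qquad \lambda=\log(e\ell s),\qquad \kappa=\log(1+\sigma_1^{-2}),
\]
as well as $D=\Delta/\eps$, $V=L_1/\kappa$ and $N=D\ell s$ from \eqref{eq:N} and \eqref{eq:DV}. If $\sigma_1=0$, we set $V=0$. Primed symbols refer to a task $z'$. Note that $D,\ell,s,\lambda\ge1$. Since $\kappa\ge1/(1+\sigma_1^2)$, we also have $VD\le N$.

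\begin{definition}[Parameter-Agnostic Complexity]\label{def:h}
An \emph{algorithm} $A$ receives $x_1$ and a budget $T$. It makes at most $T$ queries and returns a point $\hat x_T$. The queries and the output are arbitrary measurable functions of the input, the earlier answers and an independent random seed. The \emph{complexity} of $A$ is
\[
h_A(z)=\inf\big\{T_0\in\mathbb N_{\ge1}:\ \E\norm{\nF(\hat x_T)}\le\eps\text{ for all }T\ge T_0\text{ and all problems in }\Fc_\theta\big\}.
\]
\end{definition}

\citet{Hubler24} formulate their framework for deterministic algorithms and first hitting times. Definition~\ref{def:h} instead asks for a guarantee at every sufficiently large budget, which is what a convergence rate provides. A user who does not know $\theta$ cannot pick out an isolated budget at which the output happens to be good.

\begin{remark}[The tuned benchmark]\label{rem:tuned}
If $z$ is known, $\Oc(N)$ queries suffice by Lemma~\ref{lem:search} with $\gamma=1/4$. For $\sigma_1=0$ and $\eps$ below an absolute constant, $\Omega(N)$ queries are necessary \citep[Theorem~4.5]{Liang26}. On the hard instance of that paper, with constant probability all these queries have gradient norm at least $4\eps$ (their Lemma~4.4). The noise can thus be switched off wherever the gradient is smaller. Using their instance with variance $\sigma_0^2+\sigma_1^2\eps^2$ then extends the bound to all $\sigma_1$. Our proofs do not use this remark.
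\end{remark}

\section{Parameter-Agnostic Upper Bounds}

Our building block is minibatch normalized SGD. With stepsize $\eta$ and batch size $B$, it is
\begin{equation}\label{eq:nsgd}
x_{t+1}=x_t-\eta\,\frac{\bar g_t}{\norm{\bar g_t}},
\end{equation}
where $\bar g_t$ is the average of $B$ stochastic gradients at $x_t$.

Algorithm~\ref{alg} runs \eqref{eq:nsgd} over a grid of stepsizes and batch sizes. It stops each run after a distance of about $\rho$, which we call the \emph{reach}. It then selects one candidate and spends almost all of its budget checking that the gradient there is not enormous. The reach will be a function of $T$ alone, and this function decides where on the trade-off curve the algorithm lies.

\begin{algorithm2e}[t]
\caption{Normalized SGD with Verification}\label{alg}
\DontPrintSemicolon
\KwIn{starting point $x_1$, budget $T$, reach $\rho\in[1,T]$, precision $\delta\in(0,1]$}
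$\gamma\gets\delta/40$, \ $R\gets(1+10\gamma)\rho$, \ $\Lambda\gets\lfloor\log_2T\rfloor+1$, \ $M\gets12\Lambda+1$, \ $m\gets\lfloor\gamma T/(M\Lambda^2)\rfloor$\;
If $m=0$, return $x_1$.\;
\For{$(i,j)\in\{1,\dots,\Lambda\}^2$}{
$n_{ij}\gets\big\lceil\min\{\gamma T\,2^{-j}(i+j)^{-3},\ 2^iR\}\big\rceil$\;
\emph{Search.} Draw $\tau$ uniformly from $\{1,\dots,n_{ij}\}$. Let $y_{ij}$ be the iterate $x_\tau$ of \eqref{eq:nsgd} with $\eta=2^{-i}$ and $B=2^j$.\;
}
\emph{Select.} At each $y_{ij}$, form $M$ independent averages of $m$ stochastic gradients, and let $\widehat G_{ij}$ be the median of their norms. Let $y$ be a candidate with the smallest $\widehat G_{ij}$.\;
\emph{Verify.} Make $T-\lfloor2\gamma T\rfloor$ queries at $y$. Return $y$ if all answers have norm at most $T^4$, and $x_1$ otherwise.\;
\end{algorithm2e}

\begin{theorem}[Convergence of Algorithm~\ref{alg}]\label{thm:upper}
Algorithm~\ref{alg} makes at most $T$ queries. For every $\delta\in(0,1]$ there is a constant $C_\delta\ge1$ with the following property. Let $z=(\eps,\theta)$ be a task, and suppose that
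\[
T\ge C_\delta N\lambda^3\qquad\text{and}\qquad D\le\rho\le T.
\]
Then on every problem in $\Fc_\theta$:
\begin{enumerate}[label=\roman*)]
\item $\Prob(\norm{\nF(\hat x_T)}>K\eps)\le1/K+T^{-10}$ for all $K>0$;
\item if in addition $T\ge(1+\delta)V\rho$, then $\E\norm{\nF(\hat x_T)}\le\eps$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The condition in ii) balances two exponentials. Within distance $\rho$, the gradient can grow by a factor of about $e^{L_1\rho}$. A point with an enormous gradient passes the final test with probability at most about $e^{-\kappa T}$. The second effect compensates for the first when $T\ge V\rho$.

Taking $\rho=T$ and $\delta=1$ gives the following.

\begin{corollary}\label{cor:free}
There is one algorithm with $h_A(z)=\Oc(N\lambda^3)$ on all tasks with $L_1=0$ or $\sigma_1=0$.
\end{corollary}

\begin{remark}[Unknown budget]\label{rem:anytime}
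Run an algorithm $A$ afresh with budgets $1,2,4,\dots$, and always report the output of the last completed run. After $t$ queries, that run has budget larger than $t/4$. Hence all our complexity upper bounds hold for algorithms that do not know $T$, up to a factor $4$. The lower bounds apply to such algorithms unchanged.
\end{remark}

\section{Parameter-Agnostic Lower Bounds}

In Theorem~\ref{thm:upper}, a task with large $D$ needs a long reach, and a task with large $V$ needs a short one. Section~\ref{sec:lower} shows that every algorithm faces this conflict. Section~\ref{sec:frontier} combines the two directions.

\subsection{A Lower Bound for All Stochastic Gradient Methods}\label{sec:lower}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\delta\in(0,1)$, and let $z,z'$ be tasks with $\eps\le\delta^2/128$. Suppose that an algorithm with budget $T$ has $\E\norm{\nF(\hat x_T)}\le\eps$ on all convex problems in $\Fc_\theta$, and $\E\norm{\nF(\hat x_T)}\le1$ on all convex problems in $\Fc_{\theta'}$. Then $T\ge(1-\delta)DV'$. In particular, every algorithm $A$ satisfies
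\[
\max\{h_A(z),h_A(z')\}\ge(1-\delta)\,DV'.
\]
\end{theorem}

The algorithm may be designed for this particular pair of tasks. It only lacks the information which of the two it faces. The theorem follows from a bound on the tail of the returned gradient.

\begin{lemma}\label{lem:hard}
Let $\gamma\in(0,1/4]$, $0<\eps\le\gamma^2/8$, $\Delta\ge1$ and $L_1,\sigma_1>0$. Suppose that an algorithm with budget $T$ has $\E\norm{\nF(\hat x_T)}\le\eps$ on all convex problems in $\Fc_{(\Delta,1,0,0,0)}$. Then on some convex problem in $\Fc_{(1,1,L_1,0,\sigma_1)}$,
\[
\Prob\Big(\norm{\nF(\hat x_T)}\ge\frac4\gamma\,e^{(1-3\gamma)L_1\Delta/\eps}\Big)\ \ge\ \frac\gamma4\,e^{-\kappa T/(1-\gamma)},\qquad \kappa=\log(1+\sigma_1^{-2}).
\]
\end{lemma}

\paragraph{Proof Sketch.}
The first problem is a noiseless slope, slightly steeper than $\eps$ and of length almost $\Delta/\eps$. The algorithm must often return a point beyond its end. In the second problem, the gradient grows like $e^{L_1u}$ along the same direction. Affine variance allows the oracle to report the gradient of the first problem with probability about $e^{-\kappa}$, however large the true gradient is. This fails only near the minimizers of the second problem, which we place where the algorithm is unlikely to look. The full proof is in Appendix~\ref{app:lower}.

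\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $V'>0$. The class $\Fc_\theta$ contains $\Fc_{(\Delta,1,0,0,0)}$, and $\Fc_{\theta'}$ contains $\Fc_{(1,1,L_1',0,\sigma_1')}$. Lemma~\ref{lem:hard} with $\gamma=\delta/4$ gives
\[
1\ge\exp\big((1-3\gamma)L_1'D-\kappa'T/(1-\gamma)\big).
\]
Hence $T\ge(1-\gamma)(1-3\gamma)DV'\ge(1-\delta)DV'$. For the last claim, take $T=\max\{h_A(z),h_A(z')\}$ if this is finite, and use $\eps'\le1$.
\end{proof}

\subsection{The Attainable Complexities}\label{sec:frontier}

The next theorem is our main result. The set $S$ expresses whatever is known about the task in advance. The fully agnostic case is the set of all tasks.

\begin{theorem}[Characterization]\label{thm:frontier}
Let $S$ be any set of tasks, let $h\colon S\to[1,\infty)$, and let $\delta\in(0,1]$.
\begin{enumerate}[label=\roman*)]
\item If some algorithm satisfies $h_A\le h$ on $S$, then
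\[
\max\{h(z),h(z')\}\ge(1-\delta)DV'\qquad\text{for all }z,z'\in S\text{ with }\eps\le\delta^2/128.
\]
\item If $h\ge C_\delta N\lambda^3$ on $S$ and
\[
\max\{h(z),h(z')\}\ge(1+\delta)DV'\qquad\text{for all }z,z'\in S,
\]
then some algorithm satisfies $h_A\le\lceil h\rceil$ on $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part i) follows from Theorem~\ref{thm:lower}. For part ii), run Algorithm~\ref{alg} with the reach
\[
\rho_T=\sup\{D(z):z\in S,\ h(z)\le T\},
\]
and with $\rho_T=1$ if the set is empty. Since $h\ge D$, we have $\rho_T\le T$. Let $z'\in S$ and $T\ge h(z')$. Then $T\ge C_\delta N'\lambda'^3$ and $\rho_T\ge D'$. Every $z\in S$ with $h(z)\le T$ satisfies
\[
T\ge\max\{h(z),h(z')\}\ge(1+\delta)DV'.
\]
Taking the supremum gives $T\ge(1+\delta)V'\rho_T$. So Theorem~\ref{thm:upper}~ii) applies to $z'$.
\end{proof}

For example, if $V\le\bar V$ on $S$, then $h=\max\{C_1N\lambda^3,2\bar VD\}$ satisfies ii) with $\delta=1$. If $D\le\bar D$ on $S$, so does $h=\max\{C_1N\lambda^3,2V\bar D\}$. Since $VD\le N$, knowing either $V$ or $D$ up to a constant factor removes the trade-off. If neither is known, the complexity is squared in the worst case. The next three corollaries are proved in Appendix~\ref{app:cor}.

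\begin{corollary}[The Price Is a Square]\label{cor:square}
Some algorithm has $h_A=\Oc(N^2)$ on all tasks. Conversely, for every algorithm $A$ and every $n\ge1$, there is a task with $N\le2^{20}n$ and $h_A\ge n^2$.
\end{corollary}

The next statement assumes only that the algorithm is efficient on noiseless $1$-smooth problems, at one fixed accuracy.

\begin{corollary}[When the Exponential Term Is Necessary]\label{cor:exp}
Fix $\eps\le1/512$. Suppose that, for some function $\omega$, an algorithm has $h_A(\eps,(\Delta,1,0,0,0))\le D\,\omega(D)$ for all $\Delta\ge1$. Then every task $z'$ satisfies
\[
h_A(z')\ge\frac{V'}2\,\sup\{D\ge1/\eps:\ \omega(D)<V'/2\},
\]
where $\sup\emptyset=0$. In particular, for all sufficiently large $V'$:
\begin{enumerate}[label=\roman*)]
\item if $\omega$ is bounded, then $h_A(z')=\infty$;
\item if $\omega(D)=\Oc(\log^kD)$ with $k>0$, then $h_A(z')\ge\exp(\Omega(V'^{\,1/k}))$;
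\item if $\omega(D)=\Oc(D^{p-1})$ with $p>1$, then $h_A(z')=\Omega(V'^{\,p/(p-1)})$.
\end{enumerate}
\end{corollary}

Following \citet{Hubler24}, call $g$ a \emph{parameter-agnostic lower bound} if no algorithm has $h_A=o(g)$ as $\eps\to0$ and all entries of $\theta$ tend to infinity. The $\Oc$-notation in iii) below refers to the same limit.

\begin{corollary}[A Continuum of Optimal Trade-offs]\label{cor:pareto}
Let $\omega$ be an increasing bijection of $[0,\infty)$ with $\log\omega(u)=o(u^{1/3})$ as $u\to\infty$. Define
\[
g_\omega=N\lambda^3+D\,\omega(D)+V\omega^{-1}(V).
\]
\begin{enumerate}[label=\roman*)]
\item For every $\delta\in(0,1]$, some algorithm satisfies, on all tasks,
\[
h_A\le\big\lceil C_\delta N\lambda^3+(1+\delta)\big(D\,\omega(D)+V\omega^{-1}(V)\big)\big\rceil.
\]
\item If $c<1$, no algorithm satisfies $h_A\le c\,g_\omega$ for all small $\eps$ and large $\theta$. In particular, $g_\omega$ is a parameter-agnostic lower bound.
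\item No algorithm $A$ satisfies $h_A=\Oc(h_{\tilde A})$ for every algorithm $\tilde A$.
\end{enumerate}
\end{corollary}

The choice $\omega(u)=u^{p-1}$ gives the pairwise incomparable complexities $N\lambda^3+D^p+V^{p/(p-1)}$, one for each $p>1$. The choice $\omega(u)=\log^k(1+u)$ matches Corollary~\ref{cor:exp}~ii). In each case, the product $DV$ that a tuned algorithm pays is replaced by a sum that bounds it as in Young's inequality.

\section{Conclusion}

Under relaxed smoothness and affine variance, we characterized the complexities that parameter-agnostic stochastic gradient methods can attain for the expected gradient norm. The condition between pairs of tasks has a sharp leading constant as $\eps\to0$. The condition on a single task is sharp up to a factor $\Oc(\lambda^3)$. In this model, relaxed smoothness is strictly harder to adapt to than ordinary smoothness, and an exponential term in $L_1$ is the price of nearly optimal dependence on the initial gap.

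We have not determined how much of the factor $\lambda^3$ is necessary, nor the sharp leading constant when the budget is unknown. It would also be useful to know how accurate noisy function values must be in order to remove the trade-off.

\appendix

\section{Basic Properties}\label{app:basic}

In Appendices~\ref{app:basic}, \ref{app:tech} and~\ref{app:upper}, we fix a task $z=(\eps,\theta)$ and a problem in $\Fc_\theta$. We write
\[
G(x)=\norm{\nF(x)},\qquad H(x)=G(x)+\eps.
\]
The following facts are standard.

\begin{lemma}\label{lem:basic}
For all $x,v\in\R^d$:
\begin{enumerate}[label=\roman*)]
\item $G(x+v)\le(G(x)+L_0\norm v)\,e^{L_1\norm v}$;
\item if $\norm v\le1/\ell$, then $F(x+v)\le F(x)+\langle\nF(x),v\rangle+\ell H(x)\norm v^2$;
\item $G(x_1)\le5N$;
\item the average $\bar g$ of $B$ stochastic gradients at $x$ satisfies $\E\norm{\bar g-\nF(x)}^2\le sH(x)^2/B$.
\end{enumerate}
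\end{lemma}

\begin{proof}
i) Assumption~\ref{as:smooth} gives $G(x+v)\le G(x)e^{L_1\norm v}+L_0(e^{L_1\norm v}-1)/L_1$. Now use $e^t-1\le te^t$.

ii) We have $L_0+L_1G(x)\le\ell H(x)$ and $L_1\norm v\le1$. Since $e^t-1\le2t$ on $[0,1]$, we get
\[
\norm{\nF(x+tv)-\nF(x)}\le2t\,\ell H(x)\norm v\qquad\text{for }t\in[0,1].
\]
Integrating along the segment gives the claim.

iii) Assume $G(x_1)>0$, and apply ii) with $v=-\nF(x_1)/(2\ell G(x_1))$. This yields
\[
-\Delta\le-\frac{G(x_1)}{2\ell}+\frac{G(x_1)+\eps}{4\ell}.
\]
Hence $G(x_1)\le\eps(1+4\ell D)\le5N$.

iv) The samples are independent, and $\sigma_0^2+\sigma_1^2G(x)^2\le s(\eps^2+G(x)^2)\le sH(x)^2$.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

There is one lemma for each phase of Algorithm~\ref{alg}. The first uses the descent argument of \citet{Cutkosky20}.

\begin{lemma}[Search]\label{lem:search}
Let $\gamma\in(0,1)$, $0<\eta\le\gamma/(2\ell)$ and $B\ge16s/\gamma^2$. For every $n\ge1$, the iterates of \eqref{eq:nsgd} satisfy
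\[
\frac1n\sum_{t=1}^n\E G(x_t)\le\frac1{1-\gamma}\Big(\frac{\Delta}{\eta n}+\gamma\eps\Big).
\]
\end{lemma}

\begin{proof}
Let $\zeta_t=\bar g_t-\nF(x_t)$. Then
\[
\big\langle\nF(x_t),\bar g_t/\norm{\bar g_t}\big\rangle\ge\norm{\bar g_t}-\norm{\zeta_t}\ge G(x_t)-2\norm{\zeta_t},
\]
also when $\bar g_t=0$. By Lemma~\ref{lem:basic}~ii),
\[
F(x_{t+1})\le F(x_t)-\eta G(x_t)+2\eta\norm{\zeta_t}+\tfrac{\gamma}{2}\eta H(x_t).
\]
By Lemma~\ref{lem:basic}~iv), $\E[\norm{\zeta_t}\mid x_t]\le\gamma H(x_t)/4$. The first $n+1$ iterates lie in a fixed ball, so all expectations are finite, and
\[
\E F(x_{t+1})\le\E F(x_t)-(1-\gamma)\eta\,\E G(x_t)+\gamma\eta\eps.
\]
Sum over $t\le n$ and use Assumption~\ref{as:gap}.
\end{proof}

\begin{lemma}[Selection]\label{lem:select}
Let $M$ be odd and $m\ge16s/\gamma^2$. Let $\widehat G$ be the median of the norms of $M$ independent averages of $m$ stochastic gradients at $x$. Then
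\[
\Prob\big(|\widehat G-G(x)|>\gamma H(x)\big)\le2^{-M}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}~iv) and Markov's inequality, each average is farther than $\gamma H(x)$ from $\nF(x)$ with probability at most $1/16$. The median can be off by more than $\gamma H(x)$ only if more than half of the averages are. This has probability at most $2^M16^{-M/2}=2^{-M}$.
\end{proof}

The third lemma is the source of the sharp constant.

\begin{lemma}[Verification]\label{lem:verify}
Let $\gamma,R,\rho,\delta$ be as in Algorithm~\ref{alg}, and let $T\ge\max\{5N,3/\gamma\}$. Fix $y$ with $\norm{y-x_1}\le R$. Let $\pi$ be the probability that $y$ passes the verification test, so that the expected gradient norm of the output is
\[
\Phi(y)=\pi G(y)+(1-\pi)G(x_1).
\]
Then $\Phi(y)\le G(y)+2T^{-3}$. If $T\ge(1+\delta)V\rho$, then also $\Phi(y)\le2T^6$.
\end{lemma}

\begin{proof}
Write $G=G(y)$. Since $T\ge5N$, each of $G(x_1)$, $s$, $\sigma_0^2$ and $L_0$ is at most $T$. Moreover $R\le2T$.

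\emph{First claim.} If $G\ge G(x_1)$, then $\Phi(y)\le G$. Otherwise $G\le T$, and
\[
\E\norm{g(y,\xi)}^2\le s(\eps^2+G^2)\le2T^3.
\]
Markov's inequality and a union bound give $1-\pi\le T\cdot2T^3/T^8=2T^{-4}$. Hence $\Phi(y)\le G+2T^{-3}$.

\emph{Second claim.} It suffices to show $\pi G\le T^6$, so assume $G>T^6$. Put $v=\sigma_0^2+\sigma_1^2G^2$. The random variable $\langle g(y,\xi),\nF(y)\rangle/G$ has mean $G$ and variance at most $v$. It is at most $T^4$ whenever $\norm{g(y,\xi)}\le T^4$. Cantelli's inequality therefore gives
\[
p\coloneqq\Prob\big(\norm{g(y,\xi)}\le T^4\big)\le\frac{v}{v+(G-T^4)^2}.
\]

Suppose first that $\sigma_1^2G^2\le T\sigma_0^2$. Then $v\le2T^2$, so $\pi\le p\le8T^2/G^2\le1/G$, and we are done.

Otherwise $\sigma_1>0$ and $v\le(1+1/T)\sigma_1^2G^2$. Hence
\[
\frac{(G-T^4)^2}{v}\ge\frac{(1-T^{-2})^2}{1+1/T}\,\sigma_1^{-2}\ge(1-3/T)\sigma_1^{-2}\ge(1-\gamma)\sigma_1^{-2}.
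\]
By Bernoulli's inequality, $1+(1-\gamma)\sigma_1^{-2}\ge(1+\sigma_1^{-2})^{1-\gamma}$, so $p\le e^{-(1-\gamma)\kappa}$. The test uses at least $(1-2\gamma)T$ independent samples. By assumption, $\kappa T\ge(1+40\gamma)L_1\rho$. Since $\gamma\le1/40$, we obtain
\[
\pi\le e^{-(1-3\gamma)\kappa T}\le e^{-(1-3\gamma)(1+40\gamma)L_1\rho}\le e^{-L_1R}.
\]
Lemma~\ref{lem:basic}~i) gives $G\le(G(x_1)+L_0R)e^{L_1R}\le3T^2e^{L_1R}$. Thus $\pi G\le3T^2\le T^6$.
\end{proof}

\section{Missing Proofs}

\subsection{Proof of the Upper Bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Budget and distance.} Run $(i,j)$ takes at most $n_{ij}-1$ steps. It therefore uses at most $\gamma T(i+j)^{-3}$ queries, and $\norm{y_{ij}-x_1}\le R$. Since
\[
\sum_{i,j\ge1}(i+j)^{-3}\le\sum_{k\ge2}k^{-2}<1,
\]
the search uses at most $\gamma T$ queries. The selection uses $mM\Lambda^2\le\gamma T$ queries. Together with the verification, the total is at most $T$.

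\emph{Choice of $C_\delta$.} For $C_\delta$ large enough, $T\ge C_\delta N\lambda^3$ implies
\begin{equation}\label{eq:T}
T\ge\frac{256}{\gamma^4}\,N\log_2^3\Big(\frac{128\,\ell s}{\gamma^3}\Big)\qquad\text{and}\qquad m\ge\frac{16s}{\gamma^2}.
\end{equation}
The first inequality holds because the logarithm is at most $\lambda$ times a constant depending on $\gamma$. For the second, note that $t/\log^3t$ increases for $t\ge e^3$, and that $\log(C_\delta s\lambda^3)\le(4+\log C_\delta)\lambda$. Hence
\[
\frac{T}{\log^3T}\ge\frac{C_\delta\,s}{(4+\log C_\delta)^3}.
\]
As $M\Lambda^2\le13(3\log T)^3$, the second inequality follows for large $C_\delta$. The first inequality in \eqref{eq:T} also gives $T\ge\max\{5N,3/\gamma\}$.

\emph{A good candidate.} Let $i=\lceil\log_2(2\ell/\gamma)\rceil$ and $j=\lceil\log_2(16s/\gamma^2)\rceil$. Then $2^{i+j}\le128\,\ell s/\gamma^3\le T$, so $(i,j)$ belongs to the grid. By \eqref{eq:T} and $\rho\ge D$,
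\[
2^{-i}n_{ij}\ge\min\Big\{\frac{\gamma T}{2^{i+j}(i+j)^3},\,R\Big\}\ge\min\{2D,R\}\ge(1+10\gamma)D.
\]
For $\gamma\le1/40$ we have $1/(1+10\gamma)\le1-8\gamma$. By Lemma~\ref{lem:search}, the candidate $y^*=y_{ij}$ thus satisfies
\[
\E G(y^*)\le\frac{1-7\gamma}{1-\gamma}\,\eps\le(1-6\gamma)\eps.
\]

\emph{Selection.} Let $\Ec$ be the event that, at every candidate, the estimate $\widehat G$ is within $\gamma H$ of $G$. Apply Lemma~\ref{lem:select} conditionally on the candidates. Since $\Lambda\le T<2^\Lambda$, we get
\[
\Prob(\Ec^c)\le\Lambda^22^{-M}\le T^{-10}.
\]
On $\Ec$, the selected point satisfies $(1-\gamma)G(y)-\gamma\eps\le(1+\gamma)G(y^*)+\gamma\eps$. Therefore
\[
\E[G(y)\mathbf 1_\Ec]\le\frac{(1+\gamma)(1-6\gamma)+2\gamma}{1-\gamma}\,\eps\le(1-2\gamma)\eps.
\]

\emph{Verification.} The test uses fresh samples, so the conditional expectation of $G(\hat x_T)$ given the first two phases is $\Phi(y)$. Since $\eps\ge1/D\ge1/T$ and $\gamma\ge3/T$, we have $2T^{-3}\le\gamma\eps$. The first claim of Lemma~\ref{lem:verify} gives
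\[
\E[G(\hat x_T)\mathbf 1_\Ec]\le(1-2\gamma)\eps+2T^{-3}\le(1-\gamma)\eps.
\]
Markov's inequality and the bound on $\Prob(\Ec^c)$ now prove i). If $T\ge(1+\delta)V\rho$, the second claim of Lemma~\ref{lem:verify} gives
\[
\E[G(\hat x_T)\mathbf 1_{\Ec^c}]\le2T^6\cdot T^{-10}\le\gamma\eps.
\]
Adding the last two bounds proves ii).
\end{proof}

\subsection{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Set
\[
D=\frac\Delta\eps,\qquad\mu=(1+\gamma)\eps,\qquad r=\frac\Delta\mu-\frac\mu2,\qquad J=\Big\lceil\frac{4T}\gamma\Big\rceil.
\]
We have $\Delta/\mu\ge(1-\gamma)D$ and $\mu/2\le\eps\le\gamma D$. Together with $\eps\le\gamma^2/8$ and $\Delta\ge1$, this gives
\begin{equation}\label{eq:r}
r\ge(1-2\gamma)D\ge\frac4{\gamma^2},\qquad\mu\le\frac{\gamma^2}4.
\end{equation}
We work in $\R^{1+J}$, write $x=(u,w)\in\R\times\R^J$, and take $x_1=0$.

\emph{The slope.} Define $F_0$ by $F_0(0)=0$ and
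\[
\nF_0(u,w)=\big(-\min\{\mu,(r+\mu-u)_+\},\ 0\big).
\]
This function is convex and $1$-smooth, and its gap is $\mu r+\mu^2/2=\Delta$. With exact gradients, it belongs to $\Fc_{(\Delta,1,0,0,0)}$. Its gradient norm is at most $\mu$ everywhere and equals $\mu$ for $u\le r$.

\emph{The walls.} Let $e_1,\dots,e_J$ be the standard basis of $\R^J$. Define
\[
\varphi(u)=\frac{e^{L_1u_+}-1}{L_1},\qquad
\psi(w)=\begin{cases}\norm w^2/2,&\norm w\le1/2,\\ \norm w/2-1/8,&\norm w>1/2,\end{cases}
\]
and, for $k=1,\dots,J$,
\[
F_k(u,w)=\int_0^u\varphi(t)\,dt+\psi(w-e_k).
\]
Each $F_k$ is convex, with $\min F_k=0$ and $F_k(0)=3/8$.

To check smoothness, take two points $x=(u,w)$ and $\tilde x=(\tilde u,\tilde w)$ at distance $t>0$, and put $c=(e^{L_1t}-1)/(L_1t)\ge1$. Then
\[
|\varphi(\tilde u)-\varphi(u)|\le e^{L_1u_+}\,\frac{e^{L_1|\tilde u-u|}-1}{L_1}\le\big(1+L_1\varphi(u)\big)\,c\,|\tilde u-u|.
\]
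The map $\nabla\psi$ is the projection onto the ball of radius $1/2$, so it is $1$-Lipschitz. Hence
\[
\norm{\nF_k(\tilde x)-\nF_k(x)}\le\big(1+L_1\norm{\nF_k(x)}\big)\,c\,t,
\]
and $F_k$ is $(1,L_1)$-smooth.

\emph{The oracle for $F_k$.} Let $W_k=\{(u,w):\norm{w-e_k}<1/2\}$. These sets are pairwise disjoint. Define $q\in(0,1)$ by
\[
\frac1q=1+\frac{(1+2\mu)^2}{\sigma_1^2}.
\]
The sample $\xi$ equals $0$ with probability $q$, and $1$ otherwise. On $W_k$, the oracle returns the exact gradient. Outside $W_k$, it returns
\[
g(x,0)=\nF_0(x),\qquad g(x,1)=\frac{\nF_k(x)-q\nF_0(x)}{1-q}.
\]
This oracle is unbiased. Outside $W_k$ we have $\norm{\nF_k(x)}\ge1/2$, and so $\norm{\nF_0(x)}\le2\mu\norm{\nF_k(x)}$. The variance there is
\[
\frac q{1-q}\norm{\nF_k(x)-\nF_0(x)}^2\le\frac{q(1+2\mu)^2}{1-q}\norm{\nF_k(x)}^2=\sigma_1^2\norm{\nF_k(x)}^2.
\]
The problem thus belongs to $\Fc_{(1,1,L_1,0,\sigma_1)}$. By \eqref{eq:r}, we have $(1+2\mu)^{-2}\ge1-4\mu\ge1-\gamma$. Bernoulli's inequality then gives
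\begin{equation}\label{eq:q}
\log(1/q)\le(1+2\mu)^2\kappa\le\frac\kappa{1-\gamma}.
\end{equation}

\emph{Coupling.} Run the algorithm on $F_0$. This run is a function of the random seed alone. Let $\hat u$ be the first coordinate of its output. The guarantee on $F_0$ implies $\mu\,\Prob(\hat u\le r)\le\eps$, so
\[
\Prob(\hat u>r)\ge\frac\gamma{1+\gamma}\ge\frac\gamma2.
\]
The run queries at most $T$ of the sets $W_1,\dots,W_J$. Hence some fixed $W_k$ is queried with probability at most $T/J\le\gamma/4$. Let $\mathcal U$ be the set of seeds for which the run has $\hat u>r$ and makes no query in $W_k$. Then $\Prob(\mathcal U)\ge\gamma/4$.

Now run the algorithm on $F_k$. With probability at least $\gamma q^T/4$, the seed lies in $\mathcal U$ and the first $T$ samples all equal $0$. On this event, induction on the queries shows that all queries and answers agree with those of the run on $F_0$. The output is then the same, and
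\[
\norm{\nF_k(\hat x_T)}\ge\varphi(r)=\int_0^re^{L_1t}\,dt\ge\gamma r\,e^{(1-\gamma)L_1r}\ge\frac4\gamma\,e^{(1-3\gamma)L_1D},
\]
where the last step uses \eqref{eq:r}. Together with \eqref{eq:q}, this proves the lemma.
\end{proof}

\subsection{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:square}]
Since $\lambda\le\log(eN)$, there is an absolute constant $C\ge2$ such that $h=CN^2$ is at least $C_1N\lambda^3$ on all tasks. Since $N\ge D$ and $N'\ge V'$,
\[
\max\{h(z),h(z')\}\ge CNN'\ge2DV'.
\]
Theorem~\ref{thm:frontier}~ii) with $\delta=1$ gives the upper bound.

For the lower bound, take $\eps=\eps'=1/512$, $\theta=(n,1,0,0,1)$ and $\theta'=(1,1,n,0,1)$. Then $N=2^{19}n$ and $N'=2^{10}(n+512)\le2^{20}n$. Theorem~\ref{thm:lower} with $\delta=1/2$ gives
\[
\max\{h_A(z),h_A(z')\}\ge\frac{256\,n^2}{\log2}\ge n^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
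Let $D\ge1/\eps$ satisfy $\omega(D)<V'/2$, and let $z=(\eps,(\eps D,1,0,0,0))$. Then $h_A(z)<DV'/2$. Theorem~\ref{thm:lower} with $\delta=1/2$ therefore forces $h_A(z')\ge DV'/2$. This proves the general bound. For large $V'$, the supremum is infinite in case i), at least $\exp(\Omega(V'^{\,1/k}))$ in case ii), and $\Omega(V'^{\,1/(p-1)})$ in case iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pareto}]
i) For any two tasks, either $\omega(D)\ge V'$ or $\omega^{-1}(V')\ge D$. Hence
\[
\max\{D\,\omega(D),\,V'\omega^{-1}(V')\}\ge DV',
\]
and Theorem~\ref{thm:frontier}~ii) applies.

ii) Suppose that $h_A\le c\,g_\omega$ whenever $\eps\le\eps_0$ and all entries of $\theta$ are at least $\theta_0\ge1$. Choose $\delta\in(0,1)$ with $1-\delta>c$, and fix $\eps=\eps'=\min\{\eps_0,\delta^2/128\}$. Let
\[
\theta=(\Delta,\theta_0,\theta_0,\theta_0,\theta_0),\qquad\theta'=(\theta_0,\theta_0,L_1',\theta_0,\theta_0).
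\]
Let $\Delta\to\infty$, and choose $L_1'$ so that $V'=\omega(D)$. Then $L_1'\to\infty$ as well. Since $\lambda$ does not depend on $\Delta$,
\[
g_\omega(z)=DV'+\Oc(D),\qquad g_\omega(z')=DV'+\Oc(V'\log^3V').
\]
We have $V'\to\infty$ and $\log^3V'=o(D)$, so both expressions equal $(1+o(1))DV'$. Hence $\max\{h_A(z),h_A(z')\}\le(c+o(1))DV'$, which contradicts Theorem~\ref{thm:lower}.

iii) By i), such an algorithm would satisfy $h_A=\Oc(g_\omega)$ both for $\omega(u)=u$ and for $\omega(u)=u^2$. Take tasks $z,z'$ as in ii), with $\delta=1/2$ and now with $V'=D^{4/3}$. The first bound gives $h_A(z)=\Oc(D^2)$. The second gives $h_A(z')=\Oc(V'^{\,3/2})=\Oc(D^2)$. But Theorem~\ref{thm:lower} requires one of the two to be at least $D^{7/3}/2$, a contradiction for large $D$.
\end{proof}

\end{document}
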